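\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\L{\mathcal{L}}
\def\A{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\F{\mathcal{F}}
\def\H{\mathcal{H}}
\def\I{\mathcal{I}}
\def\N{\mathcal{N}}
\def\Ops{\mathfrak{L}}
\def\dist{\operatorname{dist}}
\def\diiv{\operatorname{div}}
\def\Risk{\operatorname{Risk}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{De-noising with operator adapted wavelets\\ when the operator is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} showed that a noisy solution of an elliptic equation $\L u=f$ can be recovered in a near minimax way by filtering its gamblet (operator adapted wavelet) coefficients. Their method needs $\L$. We determine the minimax risk when only $n$ noisy solutions $u_j+\zeta_j$ are given, and neither the operator nor the sources are known. For operators of order $2s$ with bounded measurable coefficients in dimension $d$, sources bounded in $L^2$ and noise level $\sigma$, the squared $L^2$ risk per solution is, up to constants,
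\[
\sigma^{\frac{8s}{4s+d}}+(\sigma^2/n)^{\frac{2s}{2s+d}}.
\]
The first term is the risk for a known operator. Hence the operator can be dispensed with exactly when $n$ is at least of the order of the number of gamblets kept by the filter of \cite{YO}. We obtain the corresponding sharp rates for $L^p$ and Besov sources and Sobolev losses, and for H\"older coefficients on the torus. One estimator of near-linear complexity attains all of them. For every fixed operator it also attains the energy norm rate of \cite{YO} once $n$ is large. Finally we show that the same additive price, plus a term of order $\sigma^2$, suffices for an arbitrary bounded set of sources in $L^2$.
\end{abstract}

\section{Introduction}
Donoho and Johnstone \cite{DJ} proved that thresholding wavelet coefficients recovers a function of given regularity from noisy data at the minimax rate. The solution of an elliptic equation with rough coefficients has little regularity, however smooth its source may be. Yoo and Owhadi \cite{YO} showed that this need not be a handicap. Under a bound on $\|\L u\|_{L^2}$, truncating the expansion of the data in gamblets \cite{O17,OS} is near minimax in energy norm, and the rate is the one found for smooth coefficients.

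Gamblets are computed from the coefficients of $\L$ at all scales, and in a heterogeneous medium these are seldom available. It is more common to have several noisy observations of the same medium under different, unrecorded loads. This paper asks whether such data can replace the operator, and how much of it is needed.

Let $\Omega$ be a bounded Lipschitz domain of $\R^d$ or the torus $\R^d/\mathbb{Z}^d$, and let $s\geq1$ be an integer. On the torus $\H^s_0=\H^s$. On a domain we extend functions by zero and take their $\H^t$ norms ($t\geq 0$) on $\R^d$. Write $[\cdot,\cdot]$ for the duality pairing and $\|v\|_{\H^s}^2=\sum_{|\mu|\leq s}\|D^\mu v\|_{L^2}^2$. Fix $\Lambda\geq2$. For $0\leq\beta\leq1$ let $\Ops_\beta$ be the set of operators $\L:\H^s_0(\Omega)\to\H^{-s}(\Omega)$ of the form
\begin{equation}
[\L v,w]=\sum_{|\mu|,|\mu'|\leq s}\int_\Omega a_{\mu\mu'}\,D^{\mu'}v\,D^\mu w
\end{equation}
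such that
\begin{equation}
\|a_{\mu\mu'}\|_{C^\beta}\leq\Lambda\quad\text{and}\quad[\L v,v]\geq\Lambda^{-1}\|v\|_{\H^s}^2 .
\end{equation}
Here $C^\beta$ stands for $L^\infty$ if $\beta=0$ and for the H\"older space $C^{0,\beta}$ otherwise. We allow $\beta>0$ only on the torus. Symmetry is not assumed. The energy norm $[\L v,v]^{1/2}$ is equivalent to the $\H^s$ norm.

\begin{Problem}\label{pb1}
Let $\L\in\Ops_\beta$ be unknown, and let $u_j=\L^{-1}f_j$, $1\leq j\leq n$, where the $f_j$ are unknown elements of a set $\F$. Let $\zeta_1,\dots,\zeta_n$ be independent white noises with covariance $\sigma^2\delta(x-y)$. From $\eta_j=u_j+\zeta_j$, $1\leq j\leq n$, construct $v_1,\dots,v_n$ that make
\begin{equation}
\Risk_t(v):=\frac1n\sum_{j=1}^n\E\|v_j-u_j\|_{\H^t}^2
\end{equation}
as small as possible.
\end{Problem}

The $f_j$ are deterministic and need not be related in any way.

\begin{Example}\label{ex}
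Let $\Omega$ be a planar domain and $\L=-\diiv(a\nabla\cdot)$, where $a$ is a measurable symmetric matrix field with $\frac12 I\leq a\leq2I$. Let $\|f_j\|_{L^p}\leq1$ for some $1<p\leq2$. Our results give the minimax $L^2$ risk
\[
\sigma^{4/3}+\sigma/\sqrt n
\]
up to constants. For $n=1$ this is the risk $\sigma$ over a ball of $\H^1$, so the equation is of no further help. For $n\geq\sigma^{-2/3}$ it is the risk $\sigma^{4/3}$ of an observer who knows $a$.
\end{Example}

The method rests on the following property of gamblets (Section \ref{secgam}). A fine scale coefficient of $u$ is a linear combination of a few nearby coarse measurements, plus a remainder that is as small and as sparse as it would be for smooth coefficients. The weights depend on $\L$ and on the location, but not on $u$. They can therefore be fitted by regression across the $n$ solutions, one scale after another.

Section \ref{secmain} gives the estimator and the main theorems, Section \ref{seccomp} compares them with earlier work, and Section \ref{secproof} contains the proofs. Section \ref{secprior} treats arbitrary sets $\F$.

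\section{Gamblets}\label{secgam}
Throughout, $0\leq t\leq s$ is the order of the loss, and $r\geq0$ and $1\leq p\leq2$ describe the sources. We write
\begin{equation}
\alpha:=2s+r,\qquad b:=s+\beta,\qquad\gamma:=d\Big(\frac1p-\frac12\Big).
\end{equation}
Constants $c,C>0$ depend only on $\Omega,s,\Lambda,\beta,r,p,t$ and the function $\varphi$ below, and $\asymp$ means equality up to such constants. We write $|\cdot|_p$ for the $\ell^p$ norm and $|\cdot|$ for $|\cdot|_2$.

\subsection{Hierarchy of measurement functions}
Let $\varphi$ be a tensor product Daubechies scaling function with more than $\max(s+1,r)$ continuous derivatives \cite{Dau,Mey}. Its support is a cube, whose diameter we call $D_0$. For $k\geq0$ let $\phi_i^{(k)}=2^{kd/2}\varphi(2^k\cdot-i)$. On a domain, $\I^{(k)}$ is the set of $i\in\mathbb{Z}^d$ for which the support of $\phi^{(k)}_i$ lies in $\Omega$. On the torus we periodize and keep all $2^{kd}$ functions.

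The $(\phi_i^{(k)})_{i\in\I^{(k)}}$ are orthonormal and their spans $\Phi^{(k)}$ are nested. Write $[\phi^{(k)},v]$ for the vector with entries $[\phi_i^{(k)},v]$. H\"older's inequality and the bounded overlap of the supports give
\begin{equation}\label{eqlp}
\big|[\phi^{(k)},v]\big|_p\leq C2^{k\gamma}\|v\|_{L^p}.
\end{equation}
Let $P_kv=\sum_i[\phi_i^{(k)},v]\phi_i^{(k)}$ and $P_{-1}=0$. Put
\[
Q_k:=I-P_k,\qquad\Delta_k:=P_k-P_{k-1},\qquad\|v\|_{t}^2:=\sum_{k\geq0}4^{kt}\|\Delta_kv\|_{L^2}^2 .
\]
On the torus $\|v\|_{t'}\asymp\|v\|_{\H^{t'}}$ for $|t'|\leq s+1$ \cite{Mey}. On a domain we only need the following.

\begin{Lemma}\label{lemnorm}
For $v\in\H^s_0(\Omega)$ we have $v=\sum_k\Delta_kv$, $\|v\|_s\asymp\|v\|_{\H^s}$ and $\|v\|_{\H^t}\leq C\|v\|_t$.
\end{Lemma}
\begin{proof}
Let $\bar P_k$ be the projection onto the span of all $\phi_i^{(k)}$, $i\in\mathbb{Z}^d$. The wavelet characterization of $\H^s(\R^d)$ gives $\sum_k4^{ks}\|v-\bar P_kv\|_{L^2}^2\leq C\|v\|_{\H^s}^2$. By Bessel's inequality, $\|(\bar P_k-P_k)v\|_{L^2}$ is at most the $L^2$ norm of $v$ on $\{\dist(\cdot,\partial\Omega)\leq D_02^{-k}\}$. Hardy's inequality \cite[Sec.~1.4.4]{Gri} therefore gives
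\[
\sum_k4^{ks}\|Q_kv\|_{L^2}^2\leq C\|v\|_{\H^s}^2+C\int_\Omega\frac{v^2}{\dist(\cdot,\partial\Omega)^{2s}}\leq C\|v\|_{\H^s}^2 .
\]
This proves the expansion and $\|v\|_s\leq C\|v\|_{\H^s}$. Conversely, $\|(\bar P_k-\bar P_{k-1})v\|_{L^2}\leq\|Q_{k-1}v\|_{L^2}$, with $\bar P_{-1}=0$. Squaring and summing with weights $4^{kt}$ gives $\|v\|_{\H^t}\leq C\|v\|_t$ for $t>0$. For $t=0$ the norms are equal.
\end{proof}

\subsection{Localized gamblet projections}
Let $\cR:=\sum_k4^{-ks}\Delta_k$ and $\A:=\cR\L$. The scalar product of $\|\cdot\|_s$ satisfies $(\A v,w)_s=[\L v,w]$. So $\A$ is bounded and coercive for this norm.

\begin{Lemma}\label{lemcontr}
There are constants $\omega>0$, $\rho\in(0,1)$ and $s'\geq s$, with $s'>s$ if $\beta>0$, such that for every $\L\in\Ops_\beta$ the operator $I-\omega\A$ has norm at most $\rho$ for both $\|\cdot\|_s$ and $\|\cdot\|_{s'}$.
\end{Lemma}
\begin{proof}
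We have $\|v-\omega\A v\|_s^2\leq(1-2c\omega+C\omega^2)\|v\|_s^2$. This gives a norm at most $\rho_0<1$ for small $\omega$. If $\beta=0$ take $s'=s$.

If $\beta>0$, multiplication by a $C^\beta$ function is bounded on $\H^{\beta/2}$. Hence $\L$ is bounded from $\H^{s+\beta/2}$ to $\H^{-s+\beta/2}$, and $\A$ is bounded for $\|\cdot\|_{s+\beta/2}$. By interpolation of weighted $\ell^2$ spaces, $I-\omega\A$ has norm at most $\rho_0^{1-\vartheta}C^\vartheta$ for $\|\cdot\|_{s+\vartheta\beta/2}$. Take $\vartheta>0$ small.
\end{proof}

For $l\geq-1$ and $1\leq m\leq\infty$ define
\begin{equation}
S_l:=Q_l(I-\omega\A)Q_l,\qquad
T_{l,m}:=-\omega\sum_{0\leq \nu<m}S_l^\nu Q_l\A P_l,\qquad
G_{l,m}:=\omega\sum_{0\leq \nu<m}S_l^\nu Q_l\cR .
\end{equation}
We say that an operator has \emph{reach} $x$ if it enlarges supports by a distance of at most $x$. Obtaining localization from a convergent local iteration, as in the next lemma, is an idea of Kornhuber and Yserentant \cite{KY}.

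\begin{Lemma}\label{lemdec}
Let $\L\in\Ops_\beta$, $\L u=f$, $k>l$ and $m<\infty$.
\begin{enumerate}
\item We have
\begin{equation}\label{eqdec}
\Delta_ku=\Delta_kT_{l,m}u+\Delta_kG_{l,m}f+\Delta_kS_l^mu .
\end{equation}
\item For $t'\in\{s,s'\}$,
\begin{equation}\label{eqbounds}
\|T_{l,m}v\|_{t'}\leq C\|P_lv\|_{t'},\quad
\|G_{l,m}f\|_s\leq C\|Q_l\cR f\|_s,\quad
\|S_l^mv\|_s\leq\rho^m\|Q_lv\|_s .
\end{equation}
\item $S_l$ has reach $2D_02^{-l}$. Moreover $[\phi_i^{(k)},\Delta_kT_{l,m}\phi_{i'}^{(l)}]=0$ if the supports of $\phi_i^{(k)}$ and $\phi_{i'}^{(l)}$ are more than $2mD_02^{-l}$ apart.
\end{enumerate}
The first two statements also hold for $m=\infty$, with $S_l^\infty=0$.
\end{Lemma}
\begin{proof}
Since $\A u=\cR f$, we have $Q_lu=S_lQ_lu-\omega Q_l\A P_lu+\omega Q_l\cR f$. Iterating $m$ times gives \eqref{eqdec}. The bounds \eqref{eqbounds} follow from Lemma \ref{lemcontr}, because $Q_l$ is a contraction for every $\|\cdot\|_{t'}$.

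The operators $Q_l$ and $\Delta_k$, $k>l$, have reach $D_02^{-l}$. Since $\L$ is local, so does $Q_l\A=\sum_{k>l}4^{-ks}\Delta_k\L$. Hence $S_l=Q_l-\omega(Q_l\A)Q_l$ has reach $2D_02^{-l}$, and $\Delta_kS_l^\nu Q_l\A$ has reach $2(\nu+1)D_02^{-l}$.
\end{proof}

On the image of $Q_l$ we have $I-S_l=\omega Q_l\A$, and therefore
\begin{equation}\label{eqharm}
Q_l\A(P_l+T_{l,\infty})=0 .
\end{equation}
So $u^{(l)}:=P_lu+T_{l,\infty}u$ has the same level $l$ measurements as $u$, and $\L u^{(l)}\in\Phi^{(l)}$. For symmetric $\L$ it is the projection of $u$ onto the gamblets of the levels up to $l$ \cite{OS,YO}.

\subsection{Bounds implied by the prior}
We use the source classes
\begin{equation}
\F_{r,p}:=\big\{f\in\H^{-s}(\Omega)\ \big|\ \|\Delta_kf\|_{L^p}\leq2^{-kr}\text{ for all }k\geq0\big\}.
\end{equation}
On the torus $\F_{r,p}$ is a ball of the Besov space $B^r_{p,\infty}$.

\begin{Lemma}\label{lemprior}
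Assume $\alpha-\gamma>b$. Let $\L\in\Ops_\beta$, $f\in\F_{r,p}$ and $u=\L^{-1}f$. Then
\begin{equation}\label{eqreg}
\|Q_lu\|_s\leq C2^{-l\beta}\quad\text{and}\quad\|\Delta_ku\|_{L^2}\leq C2^{-kb}.
\end{equation}
If $l\geq0$, $g\geq1$ and $k=l+g$, then for all $m$
\begin{equation}\label{eqsparse}
\big|[\phi^{(k)},\Delta_kG_{l,m}f]\big|_p\leq C_g2^{-k(\alpha-\gamma)},
\end{equation}
where $C_g$ depends also on $g$.
\end{Lemma}
\begin{proof}
Put $f^{(k)}:=[\phi^{(k)},\Delta_kf]$. By \eqref{eqlp}, $\|\Delta_kf\|_{L^2}\leq|f^{(k)}|_p\leq C2^{k(\gamma-r)}$. Hence $\|f\|_{\beta-s}\leq C$ and $\|u\|_s\leq C\|\cR f\|_s\leq C$. This is the first bound of \eqref{eqreg} for $\beta=0$.

For $\beta>0$, denote translation by $y$ with a superscript. Then $\L(u^y-u)=f^y-f+(\L-\L^y)u^y$, so $\|u^y-u\|_{\H^s}\leq C|y|^\beta$. The mollification $\tilde u$ of $u$ at scale $2^{-l}$ thus satisfies $\|u-\tilde u\|_{\H^s}\leq C2^{-l\beta}$ and $\|\tilde u\|_{\H^{s+1}}\leq C2^{l(1-\beta)}$. Since $\|Q_l\tilde u\|_s\leq2^{-l}\|\tilde u\|_{s+1}$, the first bound follows. The second follows from the first with $l=k-1$.

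For \eqref{eqsparse} write $Q_l\cR f=\sum_Bw_B$, where $B$ runs over the half-open dyadic cubes of side $2^{-l}$ and
\[
w_B:=\sum_{k'>l}4^{-k's}\Delta_{k'}\sum_{i:\,2^{-k'}i\in B}f_i^{(k')}\phi_i^{(k')}.
\]
Each $w_B$ is supported within $C2^{-l}$ of $B$. Since $p\leq2$ and $s+r-\gamma>0$,
\[
\sum_B\|w_B\|_s^p\leq\sum_{k'>l}2^{-k'sp}|f^{(k')}|_p^p\leq C2^{-lp(s+r-\gamma)}.
\]
The number $[\phi_i^{(k)},\Delta_kS_l^\nu w_B]$ has modulus at most $2^{-ks}\rho^\nu\|w_B\|_s$. It vanishes unless $2^{-k}i$ is within $C(\nu+1)2^{-l}$ of $B$. This leaves at most $C_g(\nu+1)^d$ cubes for each $i$, and at most as many indices $i$ for each cube. By Schur's test,
\[
\big|[\phi^{(k)},\Delta_kS_l^\nu Q_l\cR f]\big|_p\leq C_g(\nu+1)^d\rho^\nu\,2^{-ks}2^{-l(s+r-\gamma)}.
\]
Summing over $\nu$ gives \eqref{eqsparse}.
\end{proof}

\section{De-noising without the operator}\label{secmain}
\subsection{The estimator}
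Fix a finest level $q\geq1$. The estimator reads only the measurements $[\phi^{(q)},\eta_j]$, whose number is at most of order $N:=n2^{qd}$. At level $k$ it estimates the $\I^{(k)}\times n$ array $\theta^{(k)}$ whose $j$th column is $[\phi^{(k)},\Delta_ku_j]$.

We first make two independent copies of the data, by the usual randomization \cite{Nem}. Let $\Pi^{(k)}$ be the matrix of the projection $\Delta_k$ in the basis $\phi^{(k)}$. For each $k$ and $j$ draw independent standard Gaussian vectors $\xi,\xi'$. Let $y^{(k),\pm}$ be the arrays with columns
\begin{equation}
[\phi^{(k)},\Delta_k\eta_j]+\sigma(I-\Pi^{(k)})\xi\pm\sigma\xi' .
\end{equation}
All entries of all the arrays $y^{(k),\pm}-\theta^{(k)}$ are independent $\N(0,\varsigma^2)$, where $\varsigma:=\sqrt2\sigma$.

For a linear subspace $X\subset\R^n$, $\tau\geq0$ and $y\in\R^n$, let $\mathsf S_{X,\tau}(y):=x+w$, where $(x,w)\in X\times\R^n$ minimizes
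\begin{equation}\label{eqhuber}
\tfrac12|y-x-w|^2+\tau\varsigma|w|_1 .
\end{equation}
The sum $x+w$ is unique. Here $x$ is Huber's regression of $y$ on $X$, and $w$ is the soft-thresholded residual (see \cite{Gan} for this equivalence).

\begin{algorithm}[h]
\caption{De-noising by regression across solutions.}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat u_j=0$ for $1\leq j\leq n$
\FOR{$k=0$ to $q$}
\FOR{all integer triples $\lambda=(l,m,\tau)$ with $-1\leq l<k$, $1\leq m\leq q^2$, $0\leq\tau\leq k$}
\FOR{$i\in\I^{(k)}$}
\STATE $X=$ span of the vectors $([\phi_{i'}^{(l)},\hat u_j])_{1\leq j\leq n}$, over the $i'$ such that the supports of $\phi_{i'}^{(l)}$ and $\phi_i^{(k)}$ are within $2mD_02^{-l}$ ($X=\{0\}$ if $l=-1$)
\STATE row $i$ of $\hat\theta^\lambda$ $=\mathsf S_{X,\tau}($row $i$ of $y^{(k),+})$
\ENDFOR
\STATE $\pi_\lambda=2^{kd}+m$
\ENDFOR
\STATE add the candidate $\hat\theta^0=0$, with $\pi_0=0$
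\STATE $\hat\theta=$ a candidate minimizing $|y^{(k),-}-\hat\theta^\lambda|^2+8\varsigma^2\pi_\lambda$
\STATE $\hat u_j=\hat u_j+\Delta_k\sum_i\hat\theta_{i,j}\phi_i^{(k)}$ for $1\leq j\leq n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Once $\varphi$ and $q$ are chosen, the only parameter of the model used by Algorithm \ref{alg} is $\sigma$.

\subsection{Near minimax recovery}
Write
\begin{equation}
R_0:=\sigma^{\frac{4(\alpha-t)}{2\alpha+d}}\qquad\text{and}\qquad R_1:=\Big(\frac{\sigma^2}{n}\Big)^{\frac{2(b-t)}{2b+d}}.
\end{equation}
Infima below are over all measurable estimators.

\begin{Theorem}\label{thmmain}
Assume that
\begin{equation}\label{eqhyp}
\alpha-\gamma>\max(b,\,2t/p).
\end{equation}
The following hold for all $n\geq1$ and $0<\sigma\leq1$.
\begin{enumerate}
\item The minimax risk of Problem \ref{pb1} satisfies
\begin{equation}
\inf_v\ \sup_{\L\in\Ops_\beta}\ \sup_{f_1,\dots,f_n\in\F_{r,p}}\Risk_t(v)\asymp R_0+R_1 .
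\end{equation}
\item If $2^{q(2s+d)}\geq n/\sigma^2$, the output of Algorithm \ref{alg} satisfies $\Risk_t(\hat u)\leq C(R_0+R_1)$ for all $\L\in\Ops_\beta$ and all $f_j\in\F_{r,p}$.
\item For each fixed and known $\L\in\Ops_\beta$, the minimax risk over $f_j\in\F_{r,p}$ is at least $cR_0$. If $t<b$, it is at most $CR_0$.
\end{enumerate}
For $r=0$ the same statements hold with the unit ball of $L^p$ in place of $\F_{0,p}$.
\end{Theorem}
\begin{proof}
See Sections \ref{secupper} and \ref{seclower}.
\end{proof}

For $t<b$, ignorance of $\L$ thus costs only a constant factor if and only if $R_1\leq CR_0$. For $t=r=\beta=0$ this reads
\begin{equation}
n\geq c\,\sigma^{-\frac{2d}{4s+d}}.
\end{equation}
The right-hand side is the order of the number of gamblets retained in \cite{YO}. The algorithm commutes with a joint rescaling of the data and of $\sigma$. So it also adapts to an unknown radius $M\geq\sigma$ of the prior: replace $\sigma$ by $\sigma/M$ and multiply the risk by $M^2$.

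For $t=s$ and $\beta>0$, Theorem \ref{thmmain} gives the sharp rate in energy norm. For $t=s$ and $\beta=0$ it gives $R_1=1$. No estimator is then consistent in energy norm uniformly over rough operators, whatever the value of $n$. The next theorem shows that only the uniformity fails. Let
\[
\epsilon_\L(K):=\sup_{\|f\|_{L^2}\leq1}\|Q_K\L^{-1}f\|_{\H^s}.
\]
Since $\L^{-1}:L^2\to\H^s_0$ is compact, $\epsilon_\L(K)\to0$ as $K\to\infty$.

\begin{Theorem}\label{thmenergy}
Let $\L\in\Ops_0$, $\|f_j\|_{L^2}\leq1$ and $0<\sigma\leq1$. The output of Algorithm \ref{alg} satisfies
\begin{equation}
\Risk_s(\hat u)\leq C\sigma^{\frac{4s}{4s+d}}+C\min_{0\leq K\leq q}\Big(\epsilon_\L(K)^2+\frac{\sigma^2}{n}\,2^{K(2s+d)}\log^d\frac2\sigma\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Section \ref{secenergy}.
\end{proof}

The first term is the risk obtained in \cite{YO} with the gamblets of $\L$. For every $\L$ the second term tends to zero as $n,q\to\infty$.

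\begin{Remark}
The condition $\alpha-\gamma>2t/p$ is the usual dense zone of wavelet estimation. It follows from $\alpha-\gamma>b$ when $t\leq s/2$ or $p=2$. For $\beta=0$ the condition $\alpha-\gamma>b$ ensures that the solutions have bounded energy. We make no claim outside \eqref{eqhyp}, for instance for point sources when $d\geq2s$.
\end{Remark}

\subsection{Complexity}
At each level and location there are $\mathcal O(q^4)$ problems \eqref{eqhuber}, each with $\mathcal O(q^{2d})$ regressors. It suffices to compute each $\mathsf S_{X,\tau}(y)$ to within $\varsigma$. This at most doubles the bound of Lemma \ref{lemhuber} below and adds $2\varsigma^2$ to it, which changes only constants.

For $\tau=0$ there is nothing to compute. For $\tau\geq1$, eliminating $w$ from \eqref{eqhuber} leaves a convex function $H(x)$ with $1$-Lipschitz gradient, and $x+w=y+\nabla H(x)$. A minimizer $x^*$ over $X$ satisfies $|x^*|\leq2|y|_1+n\tau\varsigma$, and $|\nabla H(x)-\nabla H(x^*)|^2\leq2(H(x)-H(x^*))$ for $x\in X$. The ellipsoid method in an orthonormal basis of $X$ thus needs $n\operatorname{poly}(q,\log(n+|y|/\varsigma))$ arithmetic operations. Under the hypotheses of Theorem \ref{thmmain}(2), the expected total cost is $\mathcal O(N\operatorname{polylog}N)$.

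\section{Comparisons}\label{seccomp}
\subsection{De-noising a single signal}
The operator is known in \cite{YO}. It is also known in the recent work of Doum\`eche \cite{Dou} on regression under a bound on a PDE residual, where the matching upper bounds are for constant coefficients. Hoffmann and Reiss \cite{HR} treat inverse problems in which a noisy copy of the operator is observed.

De-noising under an unknown differential inequality was introduced by Goldenshluger and Nemirovski \cite{GN} and extended to several variables by Juditsky and Nemirovski \cite{JN}. These works learn a translation invariant filter from one signal, which suits constant coefficients. For rough coefficients the filter changes from place to place. By Theorem \ref{thmmain} with $n=1$, no method that treats the signals separately can improve on the Sobolev rate $\sigma^{4s/(2s+d)}$ in $L^2$.

\subsection{Learning the operator}
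Boull\'e and Townsend \cite{BT} and Sch\"afer and Owhadi \cite{SO} recover rough elliptic solution operators from exact pairs $(f,\L^{-1}f)$ with random or designed $f$. Chen and Sanz-Alonso \cite{CS2} obtain minimax rates for learning linear operators from noisy input-output pairs. The closest method to ours is in their paper \cite{CS1}. It uses local regression and gamblets to estimate the precision matrix of a Gaussian field, and its Cholesky factor, from independent noiseless samples.

In Problem \ref{pb1} the sources are not observed and follow no law, and the regressors are noisy. The operator need not be identifiable, and Algorithm \ref{alg} does not try to estimate it. The algorithm can be viewed as a lifting scheme \cite{Swe} whose prediction step is fitted separately at each location.

\section{Proof of near minimax recovery}\label{secproof}
\subsection{Two bounds for Gaussian vectors}
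The regressors in Algorithm \ref{alg} are arbitrary vectors, so we need a bound with no condition on $X$.

\begin{Lemma}\label{lemhuber}
Let $y=\theta+\varsigma z$ with $z$ standard Gaussian in $\R^n$. For all $x\in X$ and $w\in\R^n$,
\[
\E|\mathsf S_{X,\tau}(y)-\theta|^2\leq|\theta-x-w|^2+4\tau\varsigma|w|_1+\varsigma^2\big(\dim X+4ne^{-\tau^2/2}\big).
\]
\end{Lemma}
\begin{proof}
Let $F(v):=\tau\varsigma\min_{x'\in X}|v-x'|_1$ and $\mathcal K:=\{z'\in X^\perp\mid|z'|_\infty\leq\tau\}$. Then $\varsigma|z'\cdot v|\leq F(v)$ for $z'\in\mathcal K$. The vector $\hat\theta=\mathsf S_{X,\tau}(y)$ minimizes $\frac12|y-\cdot|^2+F$. With $v=x+w$, optimality gives $(y-\hat\theta)\cdot(v-\hat\theta)\leq F(v)-F(\hat\theta)$. Splitting $z$ into its nearest point in $\mathcal K$ and a remainder, we get
\[
(\theta-\hat\theta)\cdot(v-\hat\theta)\leq2F(v)+\varsigma\dist(z,\mathcal K)\,|v-\hat\theta| .
\]
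Twice the left-hand side equals $|\theta-\hat\theta|^2+|v-\hat\theta|^2-|\theta-v|^2$. Hence
\[
|\hat\theta-\theta|^2\leq|\theta-v|^2+4\tau\varsigma|w|_1+\varsigma^2\dist(z,\mathcal K)^2 .
\]
If $\tau<1$, then $\E\dist(z,\mathcal K)^2\leq n\leq4ne^{-\tau^2/2}$.

Let $\tau\geq1$, and let $z^\perp$ be the projection of $z$ onto $X^\perp$. Then $\E\dist(z,\mathcal K)^2=\dim X+\E\dist(z^\perp,\mathcal K)^2$. The entries of $z^\perp$ have variance at most $1$. \v Sid\'ak's inequality for centered Gaussian vectors \cite{Sid} gives
\[
\P[z^\perp\in\mathcal K]\geq\prod_j\P[|z_j^\perp|\leq\tau]\geq(1-e^{-\tau^2/2})^n\geq\exp(-2ne^{-\tau^2/2}).
\]
Talagrand's inequality \cite{Tal} bounds the squared $2$-Wasserstein distance from a probability measure to the standard Gaussian measure by twice their relative entropy. Apply it in $X^\perp$ to the Gaussian measure conditioned on $\mathcal K$. This yields $\E\dist(z^\perp,\mathcal K)^2\leq-2\log\P[z^\perp\in\mathcal K]\leq4ne^{-\tau^2/2}$.
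\end{proof}

The next lemma is a simple case of penalized model selection \cite{BM}.

\begin{Lemma}\label{lemsel}
Let $y=\theta+\varsigma z$ with $z$ standard Gaussian. Given finitely many vectors $\theta^\lambda$ and weights $\pi_\lambda\geq0$, let $\hat\lambda$ minimize $|y-\theta^\lambda|^2+8\varsigma^2\pi_\lambda$. For every $\lambda$,
\[
\E|\theta^{\hat\lambda}-\theta|^2\leq3|\theta^\lambda-\theta|^2+16\varsigma^2\pi_\lambda+8\varsigma^2\sum_{\lambda'\neq\lambda}e^{-\pi_{\lambda'}}.
\]
\end{Lemma}
\begin{proof}
Write $z\cdot(\theta^{\lambda'}-\theta^\lambda)=z_{\lambda'}|\theta^{\lambda'}-\theta^\lambda|$, where $z_{\lambda'}$ is standard normal, or zero if the two vectors coincide. By minimality,
\[
|\theta^{\hat\lambda}-\theta|^2\leq|\theta^\lambda-\theta|^2+2\varsigma z_{\hat\lambda}|\theta^{\hat\lambda}-\theta^\lambda|+8\varsigma^2(\pi_\lambda-\pi_{\hat\lambda}).
\]
The middle term is at most $4\varsigma^2(z_{\hat\lambda})_+^2+\frac12|\theta^{\hat\lambda}-\theta|^2+\frac12|\theta^\lambda-\theta|^2$. Thus
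\[
|\theta^{\hat\lambda}-\theta|^2\leq3|\theta^\lambda-\theta|^2+16\varsigma^2\pi_\lambda+8\varsigma^2\sum_{\lambda'\neq\lambda}\big((z_{\lambda'})_+^2-2\pi_{\lambda'}\big)_+ .
\]
Since $\P[z_{\lambda'}>\sqrt x]\leq\frac12e^{-x/2}$, each summand has expectation at most $e^{-\pi_{\lambda'}}$.
\end{proof}

\subsection{The error at one level}
Let $e_j:=\hat u_j-u_j$ be the final error, and let $E_k:=\frac1n\sum_j\E\|\Delta_ke_j\|_{L^2}^2$. By Lemma \ref{lemnorm}, $\Risk_t(\hat u)\leq C\sum_k4^{kt}E_k$.

\begin{Lemma}\label{lemlevel}
For all $k\geq0$,
\begin{equation}\label{eqzero}
E_k\leq\frac3n\sum_j\|\Delta_ku_j\|_{L^2}^2+C\frac{\sigma^2}{n}(k+1)^2e^{-2^{kd}}.
\end{equation}
For $k\leq q$,
\begin{equation}\label{eqraw}
E_k\leq C\sigma^22^{kd}.
\end{equation}
Let $k\leq q$, let $(l,m,\tau)$ be a triple used at level $k$, and put $\chi_j:=[\phi^{(k)},\Delta_kG_{l,m}f_j]$. For all deterministic $w_j\in\R^{\I^{(k)}}$,
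\begin{equation}\label{eqlevel}
\begin{split}
E_k\leq{}&\frac Cn\sum_j\Big(\E\|\Delta_kT_{l,m}e_j\|_{L^2}^2+\|\Delta_kS_l^mu_j\|_{L^2}^2+|\chi_j-w_j|^2+\tau\sigma|w_j|_1\Big)\\
&+C\sigma^22^{kd}\Big(\frac{m^d}{n}+e^{-\tau^2/2}\Big).
\end{split}
\end{equation}
\end{Lemma}
\begin{proof}
For $k>q$ we have $\Delta_ke_j=-\Delta_ku_j$. Let $k\leq q$. Since $\Delta_k$ is an orthogonal projection, $nE_k\leq\E|\hat\theta-\theta^{(k)}|^2$. The candidates are independent of $y^{(k),-}$, and $\sum_{\lambda\neq0}e^{-\pi_\lambda}\leq(k+1)^2e^{-2^{kd}}$. Lemma \ref{lemsel}, applied conditionally, gives \eqref{eqzero} for $\lambda=0$. For $\lambda=(l,m,\tau)$ it gives
\[
nE_k\leq3\E|\hat\theta^\lambda-\theta^{(k)}|^2+C\sigma^2(2^{kd}+m).
\]
For $\tau=0$ and $m=1$ we have $\hat\theta^\lambda=y^{(k),+}$, and \eqref{eqraw} follows.

For \eqref{eqlevel}, condition on the data of the levels below $k$. This fixes $P_l\hat u_j$ and the spaces $X$, and leaves the law of $y^{(k),+}$ unchanged. At location $i$ we have $\dim X\leq Cm^d$. By Lemma \ref{lemdec}(3),
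\[
x:=\big([\phi_i^{(k)},\Delta_kT_{l,m}\hat u_j]\big)_{1\leq j\leq n}\in X .
\]
This is the step that uses a common operator for all the $u_j$. By \eqref{eqdec},
\[
\theta_{i,j}^{(k)}-x_j=\big[\phi_i^{(k)},\,-\Delta_kT_{l,m}e_j+\Delta_kS_l^mu_j\big]+(\chi_j)_i .
\]
Apply Lemma \ref{lemhuber} with $w=((w_j)_i)_{1\leq j\leq n}$ and sum over the at most $C2^{kd}$ locations.
\end{proof}

\subsection{Upper bounds in Theorem \ref{thmmain}}\label{secupper}
The first term of \eqref{eqlevel} passes the errors of coarse levels on to fine ones. If each level were predicted from the previous one, the resulting bound could grow geometrically. We compare instead with a prediction from $g$ levels below, which makes the propagation a contraction.

Let $\Sigma:=\sum_k4^{kt}E_k$. By \eqref{eqzero} and $\|u_j\|_s\leq C$, we have $\Sigma\leq C$. This settles the case $t=b$, in which $R_1=1$. Assume now $t<b$, so that $t<s'$. Fix an integer $\kappa$ with $\rho^\kappa\leq2^{-b-1}$. If $q<\kappa$, the hypothesis on $q$ gives $R_1\geq c$, and again there is nothing to prove. So let $q\geq\kappa$.

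Let $g\geq1$ be an integer to be chosen. Let $k_0\geq g$ and $k_1\geq0$ be the smallest integers such that $2^{k_0(2\alpha+d)}\geq\sigma^{-2}$ and $2^{k_1(2b+d)}\geq n/\sigma^2$. Then $k_1\leq q$ and
\begin{equation}\label{eqlevels}
\sigma^22^{k_0(2t+d)}\leq C_gR_0,\qquad\frac{\sigma^2}{n}2^{k_1(2t+d)}\asymp4^{k_1(t-b)}\asymp R_1 .
\end{equation}
By \eqref{eqraw}, the levels $k\leq\min(k_0,k_1)$ contribute at most $C_gR_0$ to $\Sigma$. By \eqref{eqzero} and \eqref{eqreg}, the levels $k>k_1$ contribute at most $CR_1$.

For $k_0<k\leq k_1$ use \eqref{eqlevel} with
\[
l=k-g,\qquad m=\kappa(k_1-k+1)\leq q^2,\qquad\tau=k-k_0 .
\]
Let $w_j$ keep the entries of $\chi_j$ of modulus greater than $\sigma$ and vanish elsewhere. Since $1\leq p\leq2$,
\[
|\chi_j-w_j|^2+\tau\sigma|w_j|_1\leq(1+\tau)\sigma^{2-p}|\chi_j|_p^p .
\]
With \eqref{eqbounds} and Lemma \ref{lemprior} we obtain
\begin{equation}\label{eqrec}
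\begin{split}
E_k\leq{}&C_1\sum_{k'\leq k-g}4^{-(k-k')s'}E_{k'}
+C_g\Big((1+\tau)\sigma^{2-p}2^{-kp(\alpha-\gamma)}+\sigma^22^{kd}e^{-\tau^2/2}\Big)\\
&+C_g\Big(\rho^{2m}4^{-kb}+\frac{\sigma^2}{n}2^{kd}m^d\Big),
\end{split}
\end{equation}
where $C_1$ does not depend on $g$. Multiply by $4^{kt}$ and sum over $k_0<k\leq k_1$.

The first term contributes at most $C_1\Sigma\sum_{\nu\geq g}4^{-\nu(s'-t)}$. Fix $g$ so that this is at most $\Sigma/2$.

For the first bracket, note that $p(\alpha-\gamma)=p(\alpha+d/2)-d$, so $2^{-k_0p(\alpha-\gamma)}\leq\sigma^p2^{k_0d}$. Its contribution is at most
\[
C\sigma^22^{k_0(2t+d)}\sum_{\tau\geq1}\Big((1+\tau)2^{-\tau(p(\alpha-\gamma)-2t)}+2^{\tau(2t+d)}e^{-\tau^2/2}\Big)\leq CR_0,
\]
by \eqref{eqhyp} and \eqref{eqlevels}. With $\nu=k_1-k$, the second bracket contributes at most
\[
C4^{k_1(t-b)}\sum_{\nu\geq0}4^{-\nu(1+t)}+C\frac{\sigma^2}{n}2^{k_1(2t+d)}\sum_{\nu\geq0}(\nu+1)^d2^{-\nu(2t+d)}\leq CR_1 .
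\]
Therefore $\Sigma\leq\Sigma/2+C(R_0+R_1)$. Since $\Sigma$ is finite, this proves (2). Averaging $\hat u$ over the auxiliary randomness does not increase the risk, so the upper bound in (1) follows.

Suppose now that $\L$ is known and $t<b$. Keep $y^{(k),+}$ for $k\leq k_0$. For $k_0<k\leq q$, subtract the coefficients of $\Delta_kT_{k-g,\infty}\hat u_j$, apply $\mathsf S_{\{0\},k-k_0}$, and add them back. Lemma \ref{lemhuber} gives \eqref{eqrec} without its second bracket. Taking $q$ with $4^{q(t-b)}\leq R_0$ gives the upper bound in (3).

The $P_k$ are uniformly bounded on $L^p$, so the unit ball of $L^p$ lies in $C\F_{0,p}$. The upper bounds therefore hold for this ball as well.\qed

\subsection{Proof of Theorem \ref{thmenergy}}\label{secenergy}
Fix $K\leq q$ and let $\kappa$ be as above. Let $l\geq0$ be the smallest integer with $2^{l(4s+d)}\geq\sigma^{-2}$, so that $\sigma^22^{l(2s+d)}\asymp4^{-ls}\asymp\sigma^{4s/(4s+d)}$. We bound $\sum_k4^{ks}E_k$.

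By \eqref{eqzero}, the levels $k>K$ contribute at most $C(\epsilon_\L(K)^2+\sigma^2/n)$. By \eqref{eqraw}, the levels $k\leq\min(l,K)$ contribute at most $C4^{-ls}$. If $q<\kappa$, then \eqref{eqraw} bounds the contribution of all $k\leq K$ by $C\sigma^2$, and we are done.

Otherwise, for $l<k\leq K$ use \eqref{eqlevel} with this fixed $l$, with $m=\kappa(l+1)\leq q^2$, $\tau=k$ and $w_j=0$. The operators $T_{l,m}$, $S_l^m$ and $G_{l,m}$ are now the same at all these levels. Hence
\[
\sum_{l<k\leq K}4^{ks}E_k\leq\frac Cn\sum_j\Big(\E\|T_{l,m}e_j\|_s^2+\|S_l^mu_j\|_s^2+\|G_{l,m}f_j\|_s^2\Big)+C\frac{\sigma^2}{n}2^{K(2s+d)}m^d+C\sigma^2 .
\]
By \eqref{eqbounds}, the averages of the three norms are bounded by constant multiples of $\sum_{k\leq l}4^{ks}E_k$, $\rho^{2m}$ and $4^{-ls}$ respectively. Each of these is at most $C4^{-ls}$. Finally $m\leq C\log(2/\sigma)$.\qed

\subsection{Lower bounds in Theorem \ref{thmmain}}\label{seclower}
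Fix a small closed ball $B\subset\Omega$. For $k$ at least a constant $k_*$, let $\psi_1,\dots,\psi_J$ be the Daubechies wavelets in the image of $\Delta_k$ that are supported in the interior of $B$. They are orthonormal, $J\asymp2^{kd}$, and $\|v\|_{\H^t}^2\geq c4^{kt}\sum_i[\psi_i,v]^2$. For $\xi\in\{0,1\}^J$ and $\epsilon>0$ put $w_\xi:=\epsilon\sum_i\xi_i\psi_i$.

We use Assouad's lemma \cite[Ch.~2]{Tsy} in the following form. Suppose that $[\psi_i,u_\xi]-\epsilon\xi_i$ does not depend on $\xi$, and that changing one coordinate of $\xi$ moves $u_\xi$ by at most $\sigma'$ in $L^2$. If $\xi$ is uniform and $u_\xi$ is observed in white noise of level $\sigma'$, then every estimator $v$ satisfies
\begin{equation}\label{eqassouad}
\E\|v-u_\xi\|_{\H^t}^2\geq c\,\epsilon^22^{k(2t+d)}.
\end{equation}

\paragraph{The term $R_0$.}
Fix $\L\in\Ops_\beta$. Let $k\geq k_*$ be the smallest integer with $2^{k(2\alpha+d)}\geq\sigma^{-2}$, and put $u_\xi:=w_\xi+T_{k,\infty}w_\xi$. Then $[\psi_i,u_\xi]=\epsilon\xi_i$. By \eqref{eqbounds}, $\|T_{k,\infty}\psi_i\|_{L^2}\leq2^{-ks}\|T_{k,\infty}\psi_i\|_s\leq C$. So changing one coordinate moves $u_\xi$ by at most $C\epsilon$.

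By \eqref{eqharm}, $\L u_\xi\in\Phi^{(k)}$. Hence
\[
2^{kr}\|\L u_\xi\|_{L^2}\leq2^{k(r+s)}\|\A u_\xi\|_s\leq C2^{k\alpha}\|w_\xi\|_{L^2}\leq C\epsilon/\sigma .
\]
Take $\epsilon=c\sigma$ with $c$ small. Then $\L u_\xi$ lies in $\F_{r,p}$ and in the unit ball of $L^p$. Draw $u_1,\dots,u_n$ independently and uniformly from this family. The other observations are independent of $(u_j,\eta_j)$, so \eqref{eqassouad} applies to each $j$ with $\sigma'=\sigma$. The risk is at least $cR_0$.

\paragraph{The term $R_1$.}
We vary the operator and keep the source fixed. Let $\L_*$ be the operator whose matrix of coefficients $a=(a_{\mu\mu'})$ is the identity. Choose $u_*\in C_c^\infty(\Omega)$ equal to $c_*x_1^s/s!$ near $B$. Take $c_*>0$ so small that $f_*:=\L_*u_*$ lies in $\F_{r,p}$ and in the unit ball of $L^p$.

Let $k\geq k_*$ be the smallest integer with $2^{k(2b+d)}\geq n/\sigma^2$. Let $\epsilon=\delta\sigma/\sqrt n$ with $0<\delta\leq1$, and put $u_\xi:=u_*+w_\xi$. Consider the vector fields $U=(D^\mu u_\xi)_{|\mu|\leq s}$ and $W=(D^\mu w_\xi)_{|\mu|\leq s}$. We have $\|W\|_{C^\beta}\leq C\epsilon2^{k(b+d/2)}\leq C\delta$. For small $\delta$ it follows that $|U|\geq c_*/2$ on $B$. Define $a_\xi:=I$ outside $B$ and
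\begin{equation}
a_\xi:=I-\frac{WU^T+UW^T}{|U|^2}+\frac{(W\cdot U)\,UU^T}{|U|^4}\quad\text{on }B .
\end{equation}
This matrix is symmetric and $\|a_\xi-I\|_{C^\beta}\leq C\delta$. For a small constant $\delta$ it defines an operator $\L_\xi\in\Ops_\beta$. Moreover $a_\xi U=U-W$, which means that $\L_\xi u_\xi=f_*$.

Take $u_1=\dots=u_n=u_\xi$. The mean of the $\eta_j$ is a sufficient statistic, with noise level $\sigma'=\sigma/\sqrt n$. By \eqref{eqassouad} the risk is at least $cR_1$.\qed

On a domain the last construction works equally well with only the derivatives of order exactly $s$. The lower bound therefore holds within the class of Example \ref{ex}.

\section{De-noising under arbitrary priors}\label{secprior}
\subsection{The problem}
We now show that an additive price for the unknown operator is not special to Besov balls. Let $\F$ be any nonempty subset of the unit ball of $L^2(\Omega)$, for example a set of indicator functions or the range of a generative model. Let
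\[
R_\L(\sigma):=\inf_v\sup_{f\in\F}\E\|v(\L^{-1}f+\zeta)-\L^{-1}f\|_{L^2}^2
\]
be the minimax risk at noise level $\sigma$ when $\L$ is known.

\subsection{Near minimax recovery}
\begin{Theorem}\label{thmprior}
For every such $\F$, $n\geq1$ and $0<\sigma\leq1$, there is an estimator $v$ such that for all $\L\in\Ops_0$ and all $f_1,\dots,f_n\in\F$,
\begin{equation}
\Risk_0(v)\leq C\Big(R_\L(16\sigma)+\sigma^2+(\sigma^2/n)^{\frac{2s}{2s+d}}\Big).
\end{equation}
The constant $C$ does not depend on $\F$.
\end{Theorem}

If $\F$ is star-shaped, rescaling gives $R_\L(16\sigma)\leq256R_\L(\sigma)$. By Section \ref{seclower}, the last term is needed already for $\F=\{f_*\}$, where $R_\L=0$. Unlike Algorithm \ref{alg}, the estimator depends on $\F$ and uses an exhaustive search. The proof rests on an entropy bound without logarithmic factors.

\begin{Lemma}\label{lementropy}
For each integer $K\geq0$, the set $\Ops_0$ can be partitioned into at most $\exp(C2^{Kd})$ cells such that $\|\L^{-1}-\L'^{-1}\|_{L^2\to L^2}\leq C2^{-Ks}$ whenever $\L$ and $\L'$ lie in the same cell.
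\end{Lemma}
\begin{proof}
For $k\geq0$ let $l=\max(k-g,-1)$. Put $\mathsf T_k:=\Delta_kT_{l,\infty}$, and $\mathsf G_{k,k'}:=\Delta_kG_{l,\infty}\Delta_{k'}$ for $k'>l$. By \eqref{eqdec},
\begin{equation}\label{eqexact}
\Delta_ku=\mathsf T_ku+\sum_{k'>l}\mathsf G_{k,k'}f .
\end{equation}
By \eqref{eqbounds}, $\sum_k\|\mathsf T_kv\|_{L^2}^2\leq C4^{-gs}\|v\|_{L^2}^2$. Fix $g$ so that $C4^{-gs}\leq\frac14$.

The operators $2^{ks}\mathsf T_k:\H^s_0\to L^2$ and $2^{(k+k')s}\mathsf G_{k,k'}:L^2\to L^2$ have norm at most $C$. Truncating their series after $m$ terms changes them by at most $C\rho^m$. By the bounds on the reach in Lemma \ref{lemdec}, the truncations lie in linear spaces that do not depend on $\L$. The dimensions of these spaces are at most $Cm^d2^{kd}$ and $Cm^d2^{k'd}$ respectively.

Let $0<\delta<1$ and take $m\asymp\log(2/\delta)$. By volume comparison, the possible values of $2^{ks}\mathsf T_k$ can be partitioned into at most $\exp(C2^{kd}\log^{d+1}(2/\delta))$ sets of diameter at most $\delta$. The same holds for $2^{(k+k')s}\mathsf G_{k,k'}$, with $2^{k'd}$ in place of $2^{kd}$.

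Use $\delta=4^{-s(K-k)}$ for $\mathsf T_k$ when $k<K$, and $\delta=4^{-s(K-k'-k/2)}$ for $\mathsf G_{k,k'}$ when $k'+k/2<K$. Take the common refinement of these partitions. The logarithm of the number of cells is at most
\[
C\sum_{k<K}2^{kd}(K-k+1)^{d+1}+C\sum_{k'+k/2<K}2^{k'd}(K-k'-k/2+1)^{d+1}\leq C2^{Kd}.
\]
Let $\L,\L'$ lie in one cell, let $\|f\|_{L^2}\leq1$, and let $u,u'$ be the two solutions. By \eqref{eqexact},
\[
\Delta_k(u-u')=\mathsf T_k(u-u')+(\mathsf T_k-\mathsf T_k')u'+\sum_{k'>l}(\mathsf G_{k,k'}-\mathsf G_{k,k'}')f .
\]
Since $\|u'\|_s\leq C$, we conclude that
\begin{align*}
\tfrac12\|u-u'\|_{L^2}&\leq C\sum_k2^{-ks}\min\big(1,4^{-s(K-k)}\big)\\
&\quad+C\sum_k2^{-ks/2}\sum_{k'}2^{-s(k'+k/2)}\min\big(1,4^{-s(K-k'-k/2)}\big)\leq C2^{-Ks}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmprior}]
We use the classical link between minimax risk and packing numbers (see \cite{YB}). All norms are $L^2$ norms. Put $\bar\sigma:=16\sigma$, and apply Lemma \ref{lementropy} with $2^{K(2s+d)}\asymp n/\sigma^2$. In each cell choose an operator $\L'$ for which $R_{\L'}(\bar\sigma)$ is within $\sigma^2$ of its infimum over the cell. Let $\delta_{\L'}^2:=8R_{\L'}(\bar\sigma)+\sigma^2$, and let $\N_{\L'}$ be a maximal $\delta_{\L'}$-separated subset of $\L'^{-1}\F$. It is finite by compactness.

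At noise level $\bar\sigma$, some estimator has risk at most $\delta_{\L'}^2/8$ on $\N_{\L'}$. By Markov's inequality, rounding it to the nearest point identifies each element of $\N_{\L'}$ with error probability at most $\frac12$. For a uniform choice among the points of $\N_{\L'}$ in a ball of radius $x$, the mutual information with the observation is at most $x^2/(2\bar\sigma^2)$. By Fano's inequality, such a ball contains at most $4e^{x^2/\bar\sigma^2}$ points. Hence for every $w\in L^2$,
\begin{equation}\label{eqsum}
\sum_{v\in\N_{\L'}}e^{-2\|v-w\|^2/\bar\sigma^2}\leq\int_0^\infty2e^{-2y}\,4e^y\,dy=8 .
\end{equation}

Let $\mathcal C\subset(L^2)^n$ be the union over the cells of the products $(\N_{\L'})^n$. Let $\hat v$ minimize $\|v\|^2-2[v,\eta]$ over $\mathcal C$, and let $v^*\in\mathcal C$ be closest to $u=(u_1,\dots,u_n)$. Using the cell of $\L$ we see that
\begin{equation}\label{eqapprox}
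\tfrac1n\|v^*-u\|^2\leq C\big(4^{-Ks}+R_\L(\bar\sigma)+\sigma^2\big).
\end{equation}
Let $Z:=\max_{v\in\mathcal C}\big(2[v-v^*,\zeta]-\frac14\|v-v^*\|^2\big)$. Minimality gives $\|\hat v-u\|^2\leq\|v^*-u\|^2+2[\hat v-v^*,\zeta]$, and therefore
\begin{equation}\label{eqlse}
\|\hat v-u\|^2\leq3\|v^*-u\|^2+2Z .
\end{equation}
By the Gaussian moment generating function and \eqref{eqsum},
\[
\E e^{Z/(16\sigma^2)}\leq\sum_{v\in\mathcal C}e^{-\|v-v^*\|^2/(128\sigma^2)}\leq\exp(C2^{Kd})\,8^n .
\]
Jensen's inequality gives $\E Z\leq C\sigma^2(2^{Kd}+n)$. Since $\sigma^22^{Kd}/n\asymp4^{-Ks}\asymp(\sigma^2/n)^{2s/(2s+d)}$, the theorem follows from \eqref{eqapprox} and \eqref{eqlse}.
\end{proof}

\end{document}
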